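# Metric Subregularity in Coupled Monotone Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider finite-dimensional generalized equations obtained by coupling $N$ maximal monotone mappings through a monotone affine map. We prove that all these equations are metrically subregular if and only if this holds for each mapping taken alone. This determines how far Robinson's theorem on polyhedral multifunctions extends in the monotone setting. For a semialgebraic maximal monotone mapping, let $1/\ell_N$ be the worst Hölder exponent of the equations containing $N$ copies of it. We prove that either $\ell_N\le(3\ell_1-1)/2$ for all $N$, or $\ell_N\ge 2^N$ for all $N$. The first case occurs exactly when the isotropic sections of the graph are locally polyhedral. The factor $3/2$ in the underlying local product rule is optimal. The results are applied to Cournot games on networks.

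**Keywords** Metric subregularity · Maximal monotone mapping · Generalized equation · Hölder error bound

**Mathematics Subject Classification** 90C31 · 49J53 · 47H05

## 1 Introduction

Metric subregularity bounds the distance to the solutions of an inclusion by its residual. It underlies many stability and convergence results, but it is hard to verify because it is not preserved by sums. Maréchal [1] shows that the outer coderivative criterion (see [2]) has no sum rule, and gives a substitute for mappings of the form $F(x)+f(x,y)$; other point-based conditions can be found in [3]. His application is a Cournot duopoly with piecewise $C^2$ costs. He remarks that for piecewise linear-quadratic costs nothing needs to be verified, by Robinson's theorem [4]. We ask how far this automatic subregularity extends, and what replaces it when it fails.

We study the generalized equation

$$0\in\Phi(x,y):=F_1(x_1)\times\dots\times F_N(x_N)\times\{0\}+f(x,y),\tag{1}$$

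where the blocks $F_i:\mathbb R^{n_i}\rightrightarrows\mathbb R^{n_i}$ are maximal monotone, $y\in\mathbb R^m$ with $m\ge0$ arbitrary, and the coupling $f$ is affine and monotone. This covers KKT systems of linearly constrained convex programs and monotone games, as well as primal-dual forms of sums and linear compositions of monotone mappings.

Several sufficient conditions go beyond polyhedral data. Luo and Tseng [5] and Tseng [6] treat strongly convex or strongly monotone terms composed with linear maps. For structured convex optimization, Zhou and So [7] combine calmness of an inverse subdifferential with linear regularity of an intersection; related primal-dual results are in [8–10]. For semialgebraic data a Hölder estimate always holds, but the general bounds on its exponent decay at least exponentially with the dimension [11]. This decay does occur for linear matrix inequalities [12].

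Our results concern blocks that need not be subdifferentials. They require no uniqueness, strict complementarity or constraint qualification for (1).

- If every equation (1) built on a single block $F_i$ is metrically subregular, then so is every equation built on all the blocks (Theorem 3.1). Nothing is assumed about the blocks besides maximal monotonicity.
- Suppose that the blocks are semialgebraic, and that certain convex subsets of their graphs, called flats, are locally polyhedral. If each block alone always gives the Hölder exponent $1/\ell$, with $\ell\ge1$ rational, then (1) has the exponent $2/(3\ell-1)$, whatever $N$ is (Theorem 3.2). This local rule is optimal for $\ell\ge3$, already with two blocks (Example 3.2).
- If a semialgebraic block has a flat that is not locally polyhedral, then $N$ copies of it can be coupled so that no exponent above $2^{-N}$ is valid (Theorem 3.3).

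Section 2 contains the geometric tools. The main theorems are proved in Sect. 3, and Sect. 4 applies them to Cournot games.

## 2 Flats and Metric Subregularity

For $w=(x,v)$ and $w'=(x',v')$ in $E:=\mathbb R^n\times\mathbb R^n$, put

$$[w,w']:=\tfrac12(\langle x,v'\rangle+\langle x',v\rangle),\qquad q(w):=[w,w]=\langle x,v\rangle,\qquad w^\pm:=x\pm v .$$

Then $4q(w)=\|w^+\|^2-\|w^-\|^2$. A mapping $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is monotone if $q(w-w')\ge0$ for all $w,w'$ in its graph $Gr(F)$. This point of view is developed in [13].

We use the following facts from [14, Chap. 12]. A mapping is maximal monotone if and only if, on its graph, $w^-$ is an everywhere defined nonexpansive function of $w^+$. Such a mapping $F$ has a closed graph and is locally bounded on the interior of its domain, and $F+D$ is onto for every symmetric positive definite matrix $D$. Products of maximal monotone mappings are maximal monotone. So is $h+N_C$, if $h$ is continuous and monotone on a nonempty closed convex set $C$ with normal cone mapping $N_C$.

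We also use three classical theorems.

- *Hoffman's bound* [15]. For a polyhedral convex cone $K$ and a subspace $L$, there is $C$ such that $\operatorname{dist}(w,K\cap L)\le C(\operatorname{dist}(w,K)+\operatorname{dist}(w,L))$ for all $w$.
- *Klee's theorem* [16]. A compact convex set whose sections by two-dimensional planes are all polytopes is a polytope.
- *Curve selection* [17, Prop. 8.1.13]. If $0$ is in the closure of a semialgebraic set $X$, there is an arc $\gamma$, analytic near $0$, with $\gamma(0)=0$ and $\gamma(\tau)\in X$ for small $\tau>0$.

A subspace $L\subset E$ is *nonpositive* if $q\le0$ on $L$, and *isotropic* if $q=0$ on $L$. If $L$ is nonpositive, the Cauchy–Schwarz inequality for $-q$ gives

$$e\in L,\ q(e)\ge0\quad\Longrightarrow\quad[e,z]=0\ \text{ for all }z\in L.\tag{2}$$

Moreover,

$$q(z)\le2\|z\|\operatorname{dist}(z,L)\quad\text{for all }z\in E.\tag{3}$$

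Indeed, if $z-r$ is the projection of $z$ on $L$, then $q(z)\le2[z,r]-q(r)$ and $\|r\|\le\|z\|$.

In this section $F$ is maximal monotone, $\bar w=(\bar x,\bar v)\in Gr(F)$, and $G:=Gr(F)-\bar w$. Note that $q\ge0$ on $G$.

**Lemma 2.1** *If $L$ is nonpositive, then $G\cap L$ is closed and convex, and it spans an isotropic subspace.*

*Proof* The last assertion follows from (2). Let $w_0,w_1\in G\cap L$ and $w_t:=(1-t)w_0+tw_1$. For $w\in G$, the function $t\mapsto q(w-w_t)$ is affine, since $q(w_1-w_0)=0$. It is nonnegative at $0$ and $1$, hence on $[0,1]$. By maximality, $w_t\in G$ for $t\in[0,1]$. □

**Definition 2.1** Let $\ell\ge1$.

1. A mapping $\Phi$ is *subregular of index $\ell$* at a zero $\bar z$ if there is $\kappa$ such that $\operatorname{dist}(z,\Phi^{-1}(0))^\ell\le\kappa\operatorname{dist}(0,\Phi(z))$ for $z$ near $\bar z$. The Hölder exponent is $1/\ell$, and index $1$ is metric subregularity.
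2. $F$ has *property $R(\ell)$* at $\bar w$ if, for every $m\ge0$, every $\bar y\in\mathbb R^m$ and every monotone affine $f$ with $f(\bar x,\bar y)=(-\bar v,0)$, the mapping $F(x)\times\{0\}+f(x,y)$ is subregular of index $\ell$ at $(\bar x,\bar y)$. The constant and the neighborhood may depend on $f$.
3. The *flats* of $F$ at $\bar w$ are the convex sets $G\cap V$, with $V$ isotropic. We say that $F$ has *polyhedral flats* at $\bar w$ if each of them coincides near $0$ with a polyhedral cone.

For $F=F_1\times\dots\times F_N$, property $R(\ell)$ at all points of the graph means that all equations (1) have index $\ell$ at all their solutions. The next lemma gives a geometric form of this property.

**Lemma 2.2** *$F$ has $R(\ell)$ at $\bar w$ if and only if, for every nonpositive subspace $L$, there is $\kappa$ such that*

$$\operatorname{dist}(w,G\cap L)^\ell\le\kappa\operatorname{dist}(w,L)\quad\text{for all }w\in G\text{ near }0.\tag{4}$$

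*Proof* By translation, take $\bar w=0$ and $\bar y=0$, so that the couplings are linear.

Assume (4), and let $f$ be a coupling. Put $\Lambda(w,y):=f(x,y)+(v,0)$ and
$$L:=\{w:\ \Lambda(w,y)=0\text{ for some }y\}.$$
This subspace is nonpositive because $f$ is monotone. By linear algebra, there is $C$ with the following two properties. First, $\operatorname{dist}(w,L)\le C\|\Lambda(w,y)\|$. Second, for $w'\in L$ and any $y$, there is $y'$ with $\Lambda(w',y')=0$ and $\|y'-y\|\le C\|\Lambda(w',y)\|$.

It suffices to consider small $(x,y)$ and a small residual $z=\Lambda(w,y)$ with $w=(x,v)\in G$. Then $w$ is small, and (4) gives $w'\in G\cap L$ with $\|w-w'\|=O(\|z\|^{1/\ell})$. The corresponding point $(x',y')$ is a solution at distance $O(\|z\|^{1/\ell})$ from $(x,y)$.

Conversely, let $L$ be nonpositive. Then $L=\{w:\ w^-\in U,\ w^+=Qw^-\}$ for a subspace $U$ and a linear map $Q$ on $U$ with $\|Q\|\le1$. Extend $Q$ by zero on $U^\perp$. If $w\in G$ and $w^+=Qw^-$, then $\|Qw^-\|\ge\|w^-\|$, so $w^-\in U$ and $w\in L$. The coupling
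$$f(x,y):=\big(x-Qy,\ \tfrac12(y+Qy)-x\big)$$
is monotone, because
$$\langle f(x,y),(x,y)\rangle=\|x-\tfrac12(y+Qy)\|^2+\tfrac14(\|y\|^2-\|Qy\|^2).$$
The solutions of the associated equation are the points $(x,w^-)$ with $w=(x,v)\in G\cap L$. For any $w\in G$, the residual at $(x,w^-)$ is at most $2\|w^+-Qw^-\|=O(\operatorname{dist}(w,L))$. Hence $R(\ell)$ gives (4). □

**Lemma 2.3** *If (4) holds with $\ell=1$ for every isotropic subspace, then $F$ has polyhedral flats at $\bar w$.*

*Proof* Let $V$ be isotropic, and consider the convex cone $K:=\mathbb R_+(G\cap V)$. By scaling, for each subspace $V'\subset V$ there is $\kappa$ such that

$$\operatorname{dist}(w,K\cap V')\le\kappa\operatorname{dist}(w,V')\quad\text{for all }w\in\overline K.\tag{5}$$

Taking $V'=\mathbb Rw$ shows that $K$ is closed.

Suppose that $K$ is not polyhedral. By Klee's theorem, some plane section $P$ of $K\cap[-1,1]^{2n}$ has infinitely many extreme points. Choose distinct ones $p_k=p+t_ku+o(t_k)$, with $t_k\downarrow0$ and $\|u\|=1$. Then $p+tu\notin P$ for all $t>0$. Otherwise, we could take a subsequence on one side of the line $p+\mathbb Ru$, and its late terms would be interior to a triangle with vertices $p$, $p+tu$, $p_{k_0}$. Since the plane and the cube are polyhedral, it follows that $p+tu\notin K$ for small $t>0$.

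Now apply (5) to $p_k$, with $V'=\operatorname{span}\{p,u\}$. It shows that $u$ is tangent to $K\cap V'$ at $p$. This closed convex cone has dimension at most two, so it is polyhedral. Hence $p+tu\in K$ for small $t>0$, a contradiction.

Thus $K$ is generated by finitely many points of $G\cap V$, and the two sets coincide near $0$. □

The following lemma improves a residual by moving along the graph. Its proof adapts the resolvent argument behind the Brøndsted–Rockafellar property of enlargements [18].

**Lemma 2.4** *For every isotropic $V$, there is a nonpositive subspace $L_V$ with $G\cap L_V=G\cap V$ and with the following property. Let $w\in G$,*
$$\gamma:=\operatorname{dist}(w,V),\qquad\eta:=\max\{[w,z]:\ z\in V,\ \|z\|\le1\},$$
*and let $r>0$ with $r\ge\gamma$. Then there is $w'\in G$ such that*
$$\|w'-w\|\le6r,\qquad\operatorname{dist}(w',L_V)\le2\eta+2\gamma^2/r .$$

*Proof* We have $V=\{w:\ w^-\in U,\ w^+=Qw^-\}$, where $Q$ is an isometry on a subspace $U$. Extend $Q$ to an orthogonal matrix. The change of variables $(w^+,w^-)\mapsto(Q^{-1}w^+,w^-)$ preserves $q$ and the norm. We may therefore assume that $V=U\times\{0\}$.

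Let $P$ be the orthogonal projector on $U$, let $P':=I-P$, and put
$$L_V:=\{(x,v):\ Pv=0,\ P'(x+v)=0\}.$$
On $L_V$ we have $q=-\|P'x\|^2$. Hence $L_V$ is nonpositive and $G\cap L_V=G\cap V$.

If $\gamma=0$, take $w'=w$. Otherwise put $h:=P'(x+v)$, $\mu:=\gamma^2/r^2\le1$ and $D:=\mu P+P'$. Note that $\|h\|\le\sqrt2\gamma$ and $\|Pv\|=2\eta$. There is $w'=(x',v')\in G$ with
$$v'+Dx'=v+Dx-h .$$
For $\xi:=x'-x$, monotonicity gives $\mu\|P\xi\|^2+\|P'\xi\|^2\le\|P'\xi\|\|h\|$. Thus $\|P'\xi\|\le\sqrt2\gamma$ and $\|P\xi\|\le\sqrt2r$, so that $\|w'-w\|\le2\|\xi\|+\|h\|\le6r$. Finally, $P'(x'+v')=0$, and therefore
$$\operatorname{dist}(w',L_V)\le\|Pv'\|=\|Pv-\mu P\xi\|\le2\eta+2\gamma^2/r .\qquad\square$$

We recall a standard uniform form of the Łojasiewicz inequality.

**Lemma 2.5** *Let $\Gamma\subset E$ be closed and semialgebraic. There is an integer $\ell\ge1$ such that, for every $\bar w\in\Gamma$ and every subspace $L$, (4) holds for $G=\Gamma-\bar w$ with some $\kappa$.*

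*Proof* By compactness, the function
$$\psi(t):=\max\{\operatorname{dist}(w,G\cap L):\ w\in G,\ \|w\|\le1,\ \operatorname{dist}(w,L)\le t\}$$
tends to $0$ with $t$. Apply quantifier elimination, with $\bar w$ and the projector on $L$ as parameters. It shows that the graph of $\psi$ lies in the zero set of a nonzero polynomial whose degree has a bound $\ell$ independent of the parameters. Either $\psi$ vanishes near $0$, or $\psi(t)\sim Ct^\theta$ with $C,\theta>0$. In the second case, two monomials of the polynomial have the same order along the graph, and so $\theta\ge1/\ell$. □

The last lemma concerns products. Let $F_i$ be maximal monotone, $\bar w_i\in Gr(F_i)$, $G_i:=Gr(F_i)-\bar w_i$ and $G:=G_1\times\dots\times G_N$. We write $w=(w_1,\dots,w_N)$, so that $q(w)=\sum_iq(w_i)$. Fix a nonpositive subspace $L$, put $\Sigma:=G\cap L$, and let $S_i$ be the span of $\{s_i:s\in\Sigma\}$. For $w\in G$, let $p$ be its projection on $\Sigma$, and put

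$$d:=w-p,\qquad\rho:=\|d\|,\qquad\varepsilon:=\operatorname{dist}(w,L)=\operatorname{dist}(d,L).\tag{6}$$

**Lemma 2.6** *Each $S_i$ is isotropic. As $w\to0$ in $G$,*

$$0\le q(d_i)\le2\varepsilon\rho,\qquad[d_i,z]=O(\varepsilon)\ \text{ for each fixed }z\in S_i.\tag{7}$$

*Suppose in addition that each $F_i$ has polyhedral flats at $\bar w_i$. Then $\Sigma$ coincides near $0$ with a polyhedral cone, and for any isotropic subspaces $V_1,\dots,V_N$ there is $C$ such that*

$$\rho\le C\Big(\varepsilon+\sum_i\operatorname{dist}(w_i,G_i\cap V_i)\Big)\quad\text{for }w\in G\text{ near }0.\tag{8}$$

*Proof* For $w\in G$ and $s\in\Sigma$, monotonicity of each block and (3) give
$$0\le q(w_i-s_i)\le q(w-s)\le2\varepsilon\|w-s\|.$$
Taking $w\in\Sigma$, and recalling that $0\in\Sigma$, shows that $S_i$ is isotropic. Taking $s=p$ gives the first part of (7). The second part follows from $2[d_i,s_i]=2[w_i,s_i]=q(w_i)-q(w_i-s_i)$.

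Next, $\Sigma=L\cap\prod_i(G_i\cap S_i)$, which proves the assertion about $\Sigma$. Let $K$ be the polyhedral cone that coincides near $0$ with $\prod_i(G_i\cap V_i)$. For small $w$, the projection of $w$ on $K\cap L$ belongs to $\Sigma$. Hence Hoffman's bound gives (8). □

## 3 Product Rules and a Dichotomy for Metric Subregularity

Throughout this section the blocks $F_i$ are maximal monotone, and we keep the notation of Lemma 2.6.

**Theorem 3.1** *The following assertions are equivalent.*

1. *$F_1\times\dots\times F_N$ has $R(1)$ at $(\bar w_1,\dots,\bar w_N)$.*
2. *Each $F_i$ has $R(1)$ at $\bar w_i$.*
3. *For each $i$ and each isotropic $V$, there is $\kappa$ such that $\operatorname{dist}(w,G_i\cap V)\le\kappa\operatorname{dist}(w,V)$ for $w\in G_i$ near $0$.*

*They imply that each $F_i$ has polyhedral flats at $\bar w_i$.*

*Proof* We use Lemma 2.2. To deduce 2 from 1, apply (4) to subspaces and points whose components vanish except for the $i$-th. Clearly 2 implies 3, and 3 gives polyhedral flats by Lemma 2.3.

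Assume 3, and suppose that 1 fails. For some nonpositive $L$, there is a sequence $w\to0$ in $G$ along which $\rho>0$ and $\varepsilon=o(\rho)$. We may assume that $d/\rho\to e$. By (7), $q(e_i)=0$ and $[e_i,z]=0$ for all $z\in S_i$. Thus $V_i:=S_i+\mathbb Re_i$ is isotropic.

Since $w_i=p_i+\rho e_i+o(\rho)$, assertion 3 gives $\operatorname{dist}(w_i,G_i\cap V_i)=o(\rho)$. Then (8) yields $\rho=o(\rho)$, a contradiction. □

Consequently, there is a largest class of maximal monotone blocks for which all equations (1) are metrically subregular at all solutions. It consists of the mappings that satisfy assertion 3 at every point of their graph.

*Example 3.1* Property $R(1)$ holds in the following cases.

(a) $Gr(F)$ is a finite union of polyhedra. This is Robinson's case, and (4) follows from Hoffman's bound.

(b) $F$ is single-valued, Lipschitz and strongly monotone near $\bar x$. Then $q(w)\ge\kappa\|w\|^2$ on $G$ near $0$ for some $\kappa>0$, and (3) gives (4).

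(c) $F=\partial c$, where $c:\mathbb R\to\mathbb R$ is convex, and on each side of $\bar x$ it is locally either affine, or $C^2$ with $c''$ tending to a finite positive limit. Near $0$, the set $G$ consists of two arcs. Each lies in an axis, or in a sector where $|x|$ and $|v|$ are comparable. The nonzero isotropic subspaces are the two axes, so assertion 3 holds.

(d) $G$ is the circular cone $\{w:\ w^-=\|w^+\|e\}$, with $\|e\|=1$. Let $V=\{w:\ w^-\in U,\ w^+=Qw^-\}$ be isotropic. If $e\notin U$, then $\|w\|=O(\operatorname{dist}(w,V))$ on $G$. If $e\in U$, replacing $w^+$ by $Qw^-$ moves $w\in G$ by $O(\operatorname{dist}(w,V))$ to a point of $G\cap V$.

In the Hölder case, one might expect a loss in the exponent for each new block. The next theorem shows that the total loss is bounded.

**Theorem 3.2** *Let $\ell\ge1$ be rational. Suppose that each $F_i$ is semialgebraic, and has polyhedral flats and property $R(\ell)$ at $\bar w_i$. Then $F_1\times\dots\times F_N$ has $R(\ell')$ at $(\bar w_1,\dots,\bar w_N)$, where*
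$$\ell':=\frac{3\ell-1}{2}.$$

*Proof* Suppose that (4) fails with index $\ell'$ for some nonpositive $L$. With the notation (6), the semialgebraic set
$$\{(w,p,\varepsilon/\rho^{\ell'}):\ w\in G\setminus\Sigma\}$$
has $0$ in its closure. Curve selection gives analytic arcs $w(\tau)$ and $p(\tau)$ starting at $0$. Along them $\rho$ has exact order $\tau^a$ and $\varepsilon$ has exact order $\tau^b$, with

$$b>\ell'a\ge a.\tag{9}$$

Write $d(\tau)=\sum_{j\ge a}\tau^jd^j$. We will find isotropic subspaces $V_i$ that contradict (8).

*Step 1: Orthogonality of the Taylor coefficients.* We claim that, for each $i$,

$$[d_i^j,z]=0\quad(j<b,\ z\in S_i),\qquad[d_i^j,d_i^k]=0\quad(j+k<a+b).\tag{10}$$

The first relation follows from (7). For the second, fix $\theta>0$. Near $0$, the set $\Sigma$ is defined by finitely many homogeneous linear inequalities. Along $p(\tau)$, each of the defining forms is either identically zero or equivalent to a positive multiple of a power of $\tau$. Hence there is $\mu>0$ such that $p(\tau)\pm\mu p(\theta\tau)\in\Sigma$ for small $\tau>0$. Monotonicity of $F_i$ gives
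$$0\le q\big(d_i(\tau)\mp\mu p_i(\theta\tau)\big)=q(d_i(\tau))\mp2\mu[d_i(\tau),p_i(\theta\tau)].$$
By (7), it follows that

$$[d_i(\tau),p_i(\theta\tau)]=O(\tau^{a+b})\quad\text{for every fixed }\theta>0.\tag{11}$$

Put $\Delta:=d(\tau)-d(\theta\tau)$. Since $S_i$ is isotropic,
$$0\le q\big(w_i(\tau)-w_i(\theta\tau)\big)=q(\Delta_i)+2[\Delta_i,\,p_i(\tau)-p_i(\theta\tau)].$$
Using (11) with the ratios $1$, $\theta$ and $1/\theta$, we obtain $q(\Delta_i)\ge-C\tau^{a+b}$ for every $i$. On the other hand, (3) gives $\sum_iq(\Delta_i)\le C\tau^{a+b}$. Therefore each $q(\Delta_i)$ is $O(\tau^{a+b})$. By polarization and (7),
$$\sum_{j,k}\tau^{j+k}\theta^k[d_i^j,d_i^k]=[d_i(\tau),d_i(\theta\tau)]=O(\tau^{a+b}).$$
The coefficient of each power of $\tau$ below $a+b$ is a polynomial in $\theta$ that vanishes for all $\theta>0$. This proves (10).

*Step 2: Choice of the subspaces.* Let $c:=(2a+b)/3$. By (9),

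$$a<c<b,\qquad2c<a+b,\qquad a+b-c=2c-a>\ell a.\tag{12}$$

By (10), the subspace
$$V_i:=S_i+\operatorname{span}\{d_i^j:\ j<c\}$$
is isotropic. Clearly $\operatorname{dist}(w_i(\tau),V_i)=O(\tau^c)$. For fixed $z\in V_i$, (10) also gives
$$[w_i(\tau),z]=[d_i(\tau),z]=O(\tau^{a+b-c}).$$

*Step 3: Correction in each block.* Fix $\delta>0$. For small $\tau$, apply Lemma 2.4 to $w_i(\tau)$ and $V_i$, with $r=\delta\tau^a$. Here $\gamma=O(\tau^c)$ and $\eta=O(\tau^{a+b-c})$. We obtain $w_i'\in G_i$ with $\|w_i'-w_i(\tau)\|\le6\delta\tau^a$ and, by (12),
$$\operatorname{dist}(w_i',L_{V_i})=O(\tau^{2c-a})=o(\tau^{\ell a}).$$
Property $R(\ell)$, in the form (4) for the fixed subspace $L_{V_i}$, gives $\operatorname{dist}(w_i',G_i\cap V_i)=o(\tau^a)$. As $\delta$ is arbitrary,
$$\operatorname{dist}(w_i(\tau),G_i\cap V_i)=o(\rho)\quad\text{for every }i .$$
Since also $\varepsilon=o(\rho)$, this contradicts (8). □

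The index $\ell'$ cannot be lowered when $\ell\ge3$.

*Example 3.2* Let $\ell\ge3$ be rational, $\alpha:=(\ell+1)/2$, and $D:=\{x\in\mathbb R^2:\ x_2\ge|x_1|^\alpha\}$. Here $x_1,x_2,x_3$ denote scalar variables. Define
$$F_1(x_1,x_2):=\big(\ell x_2\operatorname{sgn}(x_1)|x_1|^{\ell-1},\,-|x_1|^\ell\big)+N_D(x_1,x_2),\qquad F_2(x_3):=\operatorname{sgn}(x_3)|x_3|^{\ell/\alpha}.$$
The single-valued part of $F_1$ is the saddle operator of $x_2|x_1|^\ell$, which is convex-concave for $x_2\ge0$. Hence both mappings are semialgebraic and maximal monotone. We show that both have polyhedral flats and $R(\ell)$ at the origin.

On $G_2$ we have $q=|x_3|^{1+\ell/\alpha}$. So the only flat is $\{0\}$, and (3) gives $R(\ell/\alpha)$, hence $R(\ell)$.

Put $t:=|x_1|$. The points $w=(x_1,x_2,v_1,v_2)$ of $G_1$ are given by
$$v_1=\operatorname{sgn}(x_1)\big(\ell x_2t^{\ell-1}+\alpha\lambda t^{\alpha-1}\big),\qquad v_2=-t^\ell-\lambda,\qquad\min\{\lambda,\,x_2-t^\alpha\}=0 .$$
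Thus $q(w)=(\ell-1)x_2t^\ell+(\alpha-1)\lambda t^\alpha$. This vanishes only on $Z:=G_1\cap\{t=0\}$, which is a union of two rays. Hence the flats are polyhedral, and $G_1\cap L=Z\cap L$ for nonpositive $L$. Since $\alpha\ge2$, we have $\operatorname{dist}(w,Z)=O(t)$ near $0$. By Hoffman's bound, it remains to prove that $t^\ell=O(\operatorname{dist}(w,L))$.

Otherwise, there is a sequence $w\to0$ in $G_1$ with $t>0$, $\operatorname{dist}(w,L)=o(t^\ell)$ and $w/\|w\|\to e\in L$. Here $e=(e_1,e_2,0,-e_4)$ with $e_2,e_4\ge0$, and $q(e)\ge0$. By (2), $e_2e_4=0$ and
$$J:=e_1v_1+e_2v_2-e_4x_2=2[e,w]=o(t^\ell).$$

*Case 1:* $e_2>0$. Then $\lambda=0$ eventually. The ratio $J/t^\ell$ tends to $-e_2$ if $e_1=0$, and to $(\ell-1)e_2$ otherwise. This is impossible.

*Case 2:* $e_4>0$. Then $x_2=t^\alpha$ eventually. The ratio $J/t^\alpha$ tends to $-e_4$ if $e_1=0$, and to $(\alpha-1)e_4$ otherwise. This is also impossible.

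*Case 3:* $e=(\pm1,0,0,0)$. Then $v_1=o(t^\ell)$, so $\lambda=o(t^\alpha)$ and $v_2=o(x_2)$. The vectors $(0,x_2,0,v_2)$ are at distance $o(t^\ell)$ from $L$. Dividing by $x_2$ shows that $(0,1,0,0)\in L$. Now (2) gives $v_2=o(t^\ell)$, whereas $|v_2|\ge t^\ell$.

Thus $F_1$ has $R(\ell)$ at the origin. Consider the equation
$$0\in F_1(x_1,x_2)+(0,y),\qquad0=F_2(x_3)-y,\qquad0=x_3-x_2 ,$$
whose coupling is skew-symmetric. At a solution, $q$ vanishes in both blocks, so the origin is the only solution. At $(x_1,x_2,x_3,y)=(t,t^\alpha,t^\alpha,t^\ell)$, the residual is at most $\ell t^{(3\ell-1)/2}$. Hence no index below $(3\ell-1)/2$ is valid.

We now state the dichotomy. Let $\ell_N(F)$ be the infimum of all $\ell\ge1$ such that every equation (1) with $F_1=\dots=F_N=F$ is subregular of index $\ell$ at all its solutions.

**Theorem 3.3** *Let $F$ be semialgebraic and maximal monotone. Then every $\ell_N(F)$ is finite, and exactly one of the following holds.*

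1. *$F$ has polyhedral flats at every point of its graph, and $\ell_N(F)\le(3\ell_1(F)-1)/2$ for all $N$.*
2. *$F$ fails to have polyhedral flats at some point, and $\ell_N(F)\ge2^N$ for all $N$.*

*Proof* Finiteness follows from Lemmas 2.2 and 2.5. If the flats are polyhedral, apply Theorem 3.2 with every rational $\ell>\ell_1(F)$.

Otherwise, by Klee's theorem, some flat has a plane section that is not polyhedral. This section is closed, convex and semialgebraic. Its boundary is a finite union of points and analytic arcs, not all straight, so it has a point of nonzero curvature. Hence there are $w^0\in Gr(F)$ and vectors $e,e'$ spanning an isotropic plane such that, for $(s,t)$ near $0$,
$$w^0+se+te'\in Gr(F)\iff t\ge\phi(s),\qquad\text{where }\phi(s)\sim s^2 .$$

We chain these inequalities, as in the classical examples for matrix inequalities [12]. Let $G:=(Gr(F)-w^0)^N$, and consider the isotropic subspace
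$$L:=\{(s_ie+s_{i+1}e')_{i=1}^N:\ s_1,\dots,s_N\in\mathbb R,\ s_{N+1}=0\}.$$
Near $0$, a point of $G\cap L$ satisfies $s_{i+1}\ge\phi(s_i)$ for all $i$, and so it is $0$.

Now take a small $s_1>0$ and define $s_{i+1}:=\phi(s_i)$ for $i=1,\dots,N$. The point $(s_ie+s_{i+1}e')_{i=1}^N$ belongs to $G$. Its distance to $G\cap L$ has order $s_1$, and its distance to $L$ is $O(s_1^{2^N})$. By Lemma 2.2, $\ell_N(F)\ge2^N$. □

All semialgebraic maximal monotone mappings on $\mathbb R$ fall in the first case, since their flats are intervals. So do monotone polynomial maps, since an algebraic set that contains a convex set contains its affine hull. For $n\ge2$, the normal cone mapping of a Euclidean ball and the subdifferential of the Euclidean norm fall in the second case.

The loss in Example 3.2 cannot occur for subdifferentials. The relation between growth and subregularity used below is classical (see [19] for $\ell=1$), and the sufficiency part is close in spirit to [7, 8].

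**Proposition 3.1** *Let $\varphi$ be proper, lower semicontinuous and convex, with $\varphi(0)=0$ and $0\in\partial\varphi(0)$. Put $X_0:=\{\varphi=0\}$ and $Y_0:=\{\varphi^*=0\}$, and let $\ell\ge1$. Then $\partial\varphi$ has polyhedral flats and $R(\ell)$ at the origin if and only if $X_0$ and $Y_0$ coincide near $0$ with polyhedral cones and, for some $\kappa>0$ and all small $x,v$,*
$$\varphi(x)\ge\kappa\operatorname{dist}(x,X_0)^{\ell+1},\qquad\varphi^*(v)\ge\kappa\operatorname{dist}(v,Y_0)^{\ell+1}.$$
*In particular, if all blocks are convex subdifferentials, Theorem 3.2 holds with $\ell'=\ell$ and without semialgebraicity.*

*Proof* The graph $G$ is defined by $\varphi(x)+\varphi^*(v)=q(w)$, and $\varphi,\varphi^*\ge0$. Hence $G\cap V=(X_0\times Y_0)\cap V$ for isotropic $V$. Since $X_0\times\{0\}$ and $\{0\}\times Y_0$ are flats, the two polyhedrality conditions are equivalent.

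Assume $R(\ell)$. Let $x$ be small and $\delta:=\operatorname{dist}(x,X_0)>0$. We may suppose that $\varphi(x)\le\delta^2$. Ekeland's principle gives $(x',v')\in G$ with $\|x'-x\|\le\delta/2$ and $\|v'\|\le2\varphi(x)/\delta$. Then (4), with $L=\mathbb R^n\times\{0\}$, yields $\delta^\ell=O(\varphi(x)/\delta)$. The argument for $\varphi^*$ is symmetric.

Conversely, assume the stated conditions, and suppose that $\varepsilon=o(\rho^\ell)$ along a sequence $w\to0$ in $G\setminus\Sigma$, for some nonpositive $L$. By (2), $V:=L\cap\{q=0\}$ is an isotropic subspace, and $\Sigma=(X_0\times Y_0)\cap V$. Eventually $2p\in\Sigma$, so
$$\varphi(x)+\varphi^*(v)\le q(w)+q(w-2p)=2q(d)\le4\varepsilon\rho .$$
Thus $\operatorname{dist}(w,X_0\times Y_0)=o(\rho)$. Every cluster point of $d/\rho$ lies in $V$, so $\operatorname{dist}(w,V)=o(\rho)$. Hoffman's bound gives $\rho=o(\rho)$, a contradiction.

The last assertion holds because the stated conditions pass to separable sums. □

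We deduce a sum rule from the product rules.

**Corollary 3.1** *Let $F_0,\dots,F_N$ be maximal monotone, $f$ monotone and affine, and $A_1,\dots,A_N$ matrices. Put $A_0:=I$, and let $\bar u$ be a zero of*
$$\Psi(u):=F_0(u)+f(u)+\sum_{i=1}^NA_i^\top F_i(A_iu),$$
*with $A_i\bar u\in\operatorname{int}\operatorname{dom}F_i$ for $i\ge1$.*

1. *If each $F_i$ has $R(1)$ at all points of $\{A_i\bar u\}\times F_i(A_i\bar u)$, then $\Psi$ is metrically subregular at $\bar u$.*
2. *If each $F_i$ is semialgebraic and has polyhedral flats and $R(\ell)$ at these points, with $\ell$ rational, then $\Psi$ is subregular of index $(3\ell-1)/2$ at $\bar u$.*

*Proof* The system
$$0\in F_0(x_0)+f(x_0)+\sum_{i=1}^NA_i^\top y_i,\qquad0\in F_i(x_i)-y_i,\qquad0=x_i-A_ix_0\quad(i\ge1)$$
has the form (1), and the component $x_0$ of each solution is a zero of $\Psi$.

If the conclusion fails, there are $u^k\to\bar u$ and $z^k\in\Psi(u^k)$, with $z^k\to0$, that violate the estimate with constant $k$. Choose $y_i^k\in F_i(A_iu^k)$ that represent $z^k$. By local boundedness, we may assume that they converge. The points given by $x_i=A_iu^k$ and $y_i=y_i^k$ then converge to a solution of the system, and their residuals are at most $\|z^k\|$. This contradicts Theorem 3.1 or Theorem 3.2. □

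**Corollary 3.2** *Let $F_1,F_2$ be maximal monotone on $\mathbb R^n$, with $R(1)$ at all points of their graphs. If $F_1+F_2$ has a zero, then the Douglas–Rachford iteration converges R-linearly from every starting point.*

*Proof* The iteration is $Tz=z-x_1+x_2$, where $(x_i,v_i)\in Gr(F_i)$, $x_1+v_1=z$ and $x_2+v_2=x_1-v_1$. The map $T$ is firmly nonexpansive, and its iterates converge to a fixed point $\bar z$ [20]. We have $z-Tz=x_1-x_2=v_1+v_2$. By Theorem 3.1, (4) holds for the isotropic subspace $\{x_1=x_2,\ v_1+v_2=0\}$. This gives $\operatorname{dist}(z,\operatorname{Fix}T)\le\kappa\|z-Tz\|$ near $\bar z$. Together with
$$\operatorname{dist}(Tz,\operatorname{Fix}T)^2\le\operatorname{dist}(z,\operatorname{Fix}T)^2-\|z-Tz\|^2,$$
it shows that the distances and the step lengths decay geometrically. □

Monotonicity of the coupling cannot be dropped from the product rules. The block $F(x)=x+x^3$ has $R(1)$ everywhere. With $f_i(x)=-x_i-x_{i+1}$ and $x_{N+1}:=0$, equation (1) becomes $x_i^3=x_{i+1}$ for $i=1,\dots,N$, which has no index below $3^N$.

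## 4 Application to Cournot Oligopoly Game

Consider finitely many firms, each of which chooses production levels and shipments. Let $u$ be the vector of all decisions, subject to private or shared constraints $Au\le b$. The costs are sums of terms $c_k(\langle a_k,u\rangle)$, where $c_k:\mathbb R\to\mathbb R$ is convex and $a_k$ involves only the variables of the firm that pays this cost.

Let $B_ju$ list the sales of the firms present in market $j$, and let $\pi_j$ be the price function of that market. The negative marginal revenues are
$$M_j(s)_\nu:=-\pi_j(\sigma)-s_\nu\pi_j'(\sigma),\qquad\sigma:=\sum_\nu s_\nu .$$
For a nonlinear price, $M_j$ is in general not a gradient. With common multipliers for the shared constraints, the KKT conditions of the game are $0\in\Phi(u,\lambda)$, where

$$\Phi(u,\lambda):=\begin{pmatrix}\sum_ka_k\,\partial c_k(\langle a_k,u\rangle)+\sum_jB_j^\top M_j(B_ju)+A^\top\lambda\\[2pt]\min\{b-Au,\lambda\}\end{pmatrix}.$$

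Neither the shipments nor the multipliers need be unique. Fix a zero $(\bar u,\bar\lambda)$. The following alternative hypotheses do not use the particular form of $M_j$.

(H$_1$) Each $c_k$ satisfies the condition of Example 3.1(c) at $\langle a_k,\bar u\rangle$. Each $M_j$ is either monotone and affine, or $C^1$ near $B_j\bar u$ with a Jacobian at that point whose symmetric part is positive definite.

(H$_2$) Each $c_k$ is semialgebraic. Each $M_j$ is polynomial, and monotone near $B_j\bar u$.

**Theorem 4.1** *Under* (H$_1$)*, $\Phi$ is metrically subregular at $(\bar u,\bar\lambda)$. Under* (H$_2$)*, it is subregular there of index $(3\ell-1)/2$, where $\ell$ is the largest of the integers given by Lemma 2.5 for the graphs of the $\partial c_k$ and the $M_j$. This index depends only on which functions $c_k$ and maps $M_j$ occur, and not on the number of their occurrences, the network or the constraints.*

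*Proof* Add to $M_j$ the normal cone mapping of a small closed ball centered at $B_j\bar u$. This makes it maximal monotone and does not change it near $B_j\bar u$. Let $\Psi$ be obtained from $\Phi$ by replacing the second component by $b-Au+N_{\mathbb R^r_+}(\lambda)$, where $r$ is the number of constraints. Then $\Psi$ has the form of Corollary 3.1, with polyhedral $F_0$ and $f(u,\lambda)=(A^\top\lambda,\,b-Au)$.

Under (H$_1$), all blocks have $R(1)$ at the relevant points, by Example 3.1. Under (H$_2$), the blocks $\partial c_k$ and $M_j$ have $R(\ell)$ at these points, by Lemmas 2.2 and 2.5. Their flats are intervals or coincide near $0$ with subspaces, by the arguments following Theorem 3.3. The block $F_0$ has $R(1)$, and hence polyhedral flats. Corollary 3.1 therefore gives the conclusions for $\Psi$.

Finally, put $z:=\min\{b-Au,\lambda\}$. Then $z\in b-Au+N_{\mathbb R^r_+}(\lambda-z)$. Hence both $\|z\|$ and $\operatorname{dist}(0,\Psi(u,\lambda-z))$ are $O(\operatorname{dist}(0,\Phi(u,\lambda)))$. Since $\Phi$ and $\Psi$ have the same zeros near $(\bar u,\bar\lambda)$, the conclusions pass to $\Phi$. □

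The duopoly of [1], at an equilibrium with positive outputs and positive price $\alpha-\beta(x_1+x_2)$, satisfies (H$_1$) after a rearrangement. One adds $\beta x_i^2/2$ to the cost of firm $i$ and subtracts $\beta I$ from the market map, which remains monotone. Thus the strict complementarity assumed in [1, Theorem 4.2] is not needed there.

## 5 Conclusions

For maximal monotone blocks with monotone affine coupling, automatic metric subregularity can be tested one block at a time. For copies of a semialgebraic block, the worst Hölder exponent either stays above two thirds of its one-block value or decays at least exponentially, and polyhedrality of the flats decides which. The results concern exponents only: the constants and neighborhoods depend on the coupling. We have not determined the optimal index in Theorem 3.2 for $1<\ell<3$, nor whether equality can hold in the first case of Theorem 3.3 when $\ell_1(F)>1$.
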